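# Matrix Completion From a Set of Observations or Its Complement

Claude

*Autonomous unpublished manuscript*

## Abstract

Split the entries of an unknown matrix into a set $S$ and its complement. Lee and Shraibman bounded how well the first part predicts the second, in terms of a one-sided relaxation of the $\gamma_2$ norm. We ask for which splits *neither* part predicts the other.

We show that this happens exactly when the ordinary $\gamma_2$ norm of the pattern $S$ is bounded. When $\gamma_2(S)$ is large, one of the two parts always predicts the other, with an error bound that does not depend on the size of the matrix. The statement is false if the direction is fixed in advance.

The result comes from a structure theorem: if a boolean matrix and its complement both have bounded one-sided norm, then the matrix is a signed sum of boundedly many block patterns. This strengthens the recent characterization of idempotent Schur multipliers. It also shows that constant-cost zero-error protocols with equality queries can be made deterministic.

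## 1 Introduction

In *matrix completion* we see a real matrix $Y$ on a set $S$ of entries and try to predict it on the complement $\bar S$. A standard method, which we call Alg1 as in [1], returns a matrix $X$ of least $\gamma_2$ norm among those equal to $Y$ on $S$. It has been analyzed for random samples [2] and for expanders and sparsifiers [3]. Other estimators for fixed patterns are studied in [4, 5].

Lee and Shraibman gave a guarantee for every $S$. Write $\gamma_2^{0,\infty}(T)$ for the least $\gamma_2$ norm of a matrix that is at least 1 on $T$ and zero elsewhere.

**Theorem 1 ([1])** *Let $S$ be a set of entries with nonempty complement, and let $\Lambda(S)=1/\gamma_2^{0,\infty}(\bar S)$. There is a probability distribution $P$ on $\bar S$, given by a semidefinite program, such that for every $Y$ the output $X$ of Alg1 on $S$ satisfies*

$$\sum_{i,j}P_{ij}(X_{ij}-Y_{ij})^2\le 4\Lambda(S)\,\gamma_2(Y)^2 .$$

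We say informally that $S$ *predicts* $\bar S$ when $\Lambda(S)$ is small. In two-fold cross-validation each part of a split is used to predict the other, so it is natural to ask which splits fail in both directions.

There is one evident reason for such a failure. If the boolean matrix $S$ has small $\gamma_2$ norm, then any two matrices of small norm can be glued, one on $S$ and one on $\bar S$, into a matrix of small norm. The two parts then say nothing about each other. Patterns of this kind are now understood. After partial results in [6, 7, 8], Beke, Goh, Hatami, Jaffe and Naylor proved the following. A *blocky* matrix is a union of all-ones blocks, no two of which share a row or a column.

**Theorem 2 ([9])** *A boolean matrix $S$ with $\gamma_2(S)\le\gamma$ is a signed sum of $2^{O(\gamma^6)}$ blocky matrices.*

Is this the only reason? It is observed in [1] that a pattern which fails to predict its complement has bounded margin complexity. But bounded margin complexity does not bound $\gamma_2$. Nor does Theorem 2 apply, since the matrices that define $\gamma_2^{0,\infty}$ need not be close to integer matrices.

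We show that it is the only reason. Our results are as follows.

1. If $\alpha=\gamma_2^{0,\infty}(S)$ and $\beta=\gamma_2^{0,\infty}(\bar S)$, then $S$ is a signed sum of $(\alpha+\beta)^{O(\alpha^2\beta^2)}$ blocky matrices. This is the conclusion of Theorem 2 under a weaker hypothesis. The proof does not use Theorem 2, and recovers it with $2^{O(\gamma^4\log 2\gamma)}$ terms.

2. Consequently, $\min\{\Lambda(S),\Lambda(\bar S)\}$ tends to zero if and only if $\gamma_2(S)$ tends to infinity. We also give consequences for communication protocols and Schur multipliers.

3. Both directions are needed, and no bound on $\gamma_2(S)$ that is polynomial in $\alpha$ and $\beta$ can hold.

Apart from Theorem 2, the closest earlier result is that of Cheung, Hatami, Zhao and Zilberstein [10]. They bound the spectral norm of a subset of $\mathbb F_2^t$ in terms of its approximate spectral norm, provided the set and its complement satisfy an additive connectivity condition. From this one can deduce our first result for matrices of the form $f(x+y)$, with a tower-type bound.

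The shape of our first result recalls the theorem of Aho, Ullman and Yannakakis [11], which bounds deterministic communication by the product of the two nondeterministic complexities. Nondeterminism with equality queries is studied in [12] at polylogarithmic cost, a regime that our bounds do not reach.

## 2 Preliminaries

We identify $S\subset[m]\times[n]$ with its boolean matrix. Thus $\bar S=J-S$, where $J$ is the all-ones matrix. The entrywise product is written $A\circ B$. Logarithms are to base 2, and $c$ denotes a universal constant that may change from one occurrence to the next.

**Definition 3** *The norm $\gamma_2(A)$ is the least $\gamma$ for which there are vectors with $A_{ij}=\langle x_i,y_j\rangle$, $\|x_i\|\le1$ and $\|y_j\|\le\gamma$.*

This agrees with the definition through the trace norm used in [1]; see [13]. The norm is submultiplicative under entrywise and tensor products. It is at least $\max|A_{ij}|$, and at least $\|A\|_{tr}/\sqrt{mn}$.

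**Definition 4** *A* witness *for a boolean matrix $S$ is a real matrix that is at least 1 on $S$ and equal to 0 on $\bar S$. The least $\gamma_2$ norm of a witness is $\gamma_2^{0,\infty}(S)$.*

**Definition 5** *A boolean matrix $B$ is* blocky *if its rows and columns can be labeled so that $B_{ij}=1$ exactly when row $i$ and column $j$ have the same label. The* block complexity *$\mathrm{bl}(S)$ is the least $L$ such that $S=\sum_{u=1}^L\pm B_u$ with each $B_u$ blocky.*

Assigning orthonormal vectors to the labels shows that a blocky matrix has norm at most 1. Hence $\gamma_2(S)\le\mathrm{bl}(S)$.

We also need the $\epsilon$-net theorem. Recall that the VC dimension of a family of sets is the largest size of a set on which the family induces all subsets.

**Theorem 6 ([14])** *Let $\mathcal F$ be a family of subsets of a finite set, of VC dimension at most $d$, where $d\geq1$. Let $0<\epsilon\le1/2$, and suppose some probability distribution gives every member of $\mathcal F$ measure at least $\epsilon$. Then some set of $O((d/\epsilon)\log(d/\epsilon))$ points meets every member of $\mathcal F$.*

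## 3 The dichotomy

Given a split, we can solve the semidefinite program of Theorem 1 for each of its two sides and keep the better one. The next theorem says when this succeeds. It also says that when it does not succeed, no other method does.

**Theorem 7** *Let $S$ and $\bar S$ be nonempty, and let $\gamma=\gamma_2(S)$.*

1. *If $\gamma\ge4$, then*
$$\Lambda(S)\,\Lambda(\bar S)\le c\sqrt{\frac{\log\log\gamma}{\log\gamma}} .$$
*In particular, there are a side $T\in\{S,\bar S\}$ and a distribution $P$ on $\bar T$ such that for every $Y$ the output $X$ of Alg1 on $T$ satisfies*
$$\sum_{i,j}P_{ij}(X_{ij}-Y_{ij})^2\le c\,\gamma_2(Y)^2\left(\frac{\log\log\gamma}{\log\gamma}\right)^{1/4}.$$

2. *For either side $T$, every distribution $P$ on $\bar T$, and every algorithm that sees only the entries in $T$, some $Y$ with $\gamma_2(Y)\le1$ forces error at least $(\gamma+1)^{-2}$.*

The second part is immediate. The targets $\pm\bar T/(\gamma+1)$ have norm at most 1 and both vanish on $T$. On each entry of $\bar T$, the average squared distance from any prediction to these two targets is at least $(\gamma+1)^{-2}$.

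For some patterns the direction need not be chosen. Suppose $S+S^T=J-I$, so that each pair of distinct indices is observed in exactly one order. If $B$ is a witness for $\bar S$, then $B^T\circ(J-I)$ is a witness for $S$. Thus $\Lambda(S)\le2\Lambda(\bar S)$, and for these patterns $\Lambda(S)\to0$ if and only if $\gamma_2(S)\to\infty$.

### 3.1 Other consequences

An *equality protocol* of cost $r$ is a decision tree of depth $r$ which, on input $(i,j)$, queries the $(i,j)$ entries of blocky matrices. A *zero-error* protocol for $S$ is a distribution over such trees. On every input it must output $S_{ij}$ with probability at least $1/2$, and otherwise output "don't know".

**Corollary 8** *If $S$ has a zero-error equality protocol of cost $r\ge1$, then it has a deterministic equality protocol of cost $2^{2^{O(r)}}$.*

An infinite matrix is a *Schur multiplier* if and only if its finite submatrices have uniformly bounded $\gamma_2$ norm [15].

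**Corollary 9** *Let $A$ be a real matrix with $\inf|A_{ij}|>0$. If $(A_{ij})$ and $(|A_{ij}|)$ are Schur multipliers, then so is $(\operatorname{sign}A_{ij})$.*

We derive the first part of Theorem 7 and both corollaries in the next section.

## 4 Bounds on the block complexity

All three statements rest on the following theorem.

**Theorem 10** *Let $S$ be a nonconstant boolean matrix, and let $\alpha=\gamma_2^{0,\infty}(S)$ and $\beta=\gamma_2^{0,\infty}(\bar S)$. Then*

$$\gamma_2(S)\le\mathrm{bl}(S)\le(\alpha+\beta)^{c\,\alpha^2\beta^2}.$$

**Proof of Theorem 7, part 1** Put $z=\alpha\beta=1/(\Lambda(S)\Lambda(\bar S))$. Since $\alpha,\beta\ge1$, Theorem 10 gives $\log\gamma\le cz^2\log(2z)$. If $z>\log\gamma$, the bound on $\Lambda(S)\Lambda(\bar S)$ is clear. Otherwise $\log(2z)\le2\log\log\gamma$, and it follows again. Now apply Theorem 1 to the side with the smaller value of $\Lambda$. ■

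**Proof of Corollaries 8 and 9** Constant matrices are trivial in both statements.

The inputs that reach a given leaf of an equality protocol form an entrywise product of matrices $B$ or $J-B$, with $B$ blocky. These factors have norm at most 1 and 2 respectively, so the norms of all the leaves sum to at most $3^r$. Twice the probability of output 1 is a witness for $S$, and twice the probability of output 0 is a witness for $\bar S$. Hence $\alpha,\beta\le2\cdot3^r$. A deterministic protocol can query all the matrices in the decomposition of Theorem 10.

For Corollary 9, scale so that $|A_{ij}|\ge1$. The matrices $(|A_{ij}|\pm A_{ij})/2$ are witnesses for the set of positive entries and for its complement. Apply Theorem 10 to each finite submatrix. ■

The proof of Theorem 10 has four steps. We first bound the length of certain sequences of constraints on a column. We then use the exact zeros of the witnesses to build a random family of sets of columns. Next we replace it by a fixed family in which every column lies in few sets. Finally, we write every row as a short signed sum of these sets.

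Throughout, let

$$\Gamma=\alpha^2+\beta^2,\qquad d=\lfloor9\min(\alpha,\beta)^2\rfloor,\qquad D=d+\lceil3\Gamma\rceil,\qquad q=36dD,\qquad N=2(2q)^D .$$

Then $\Gamma\ge2$, $d\le D=O(\Gamma)$, and $N=\Gamma^{O(\Gamma)}$.

### 4.1 Chains

A *literal* is a pair $\ell=(i,b)\in[m]\times\{0,1\}$, and its negation is $\neg\ell=(i,1-b)$. A vector $p\in\{0,1\}^m$ *satisfies* $\ell$ if $p_i=b$, and otherwise *violates* it. Column $j$ satisfies $\ell$ if $S_{ij}=b$. For a set or sequence $U$ of literals, $[U]\subset[n]$ denotes the set of columns that satisfy all of them.

The first lemma is the perceptron mistake bound [16], together with its standard consequence for the VC dimension [17].

**Lemma 11** *One can assign a vector $h(s)\in\{0,1\}^m$ to every finite sequence $s$ of literals so that the following holds. Call $(\ell_1,\dots,\ell_t)$ a* chain *if $h(\ell_1,\dots,\ell_{u-1})$ violates $\ell_u$ for every $u$. Then no column satisfies a chain of length greater than $d$. Moreover, the columns of $S$ have VC dimension at most $d$.*

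**Proof** Let $A$ and $B$ be optimal witnesses for $S$ and $\bar S$. Both $2A-J$ and $J-2B$ are at least 1 on $S$ and at most $-1$ on $\bar S$. One of them has norm at most $\mu=3\min(\alpha,\beta)$. Factor it as $\langle f_i,g_j\rangle$ with $\|f_i\|\le1$ and $\|g_j\|\le\mu$.

Let $z_s$ be the sum of $(2b-1)f_i$ over the literals $(i,b)$ of $s$, counted with multiplicity. Set $h(s)_i=1$ exactly when $\langle f_i,z_s\rangle>0$. Along a chain, each new summand has nonpositive inner product with the current sum. So a chain $s$ of length $t$ has $\|z_s\|^2\le t$. If column $j$ satisfies it, then $t\le\langle z_s,g_j\rangle\le\mu\sqrt t$, and hence $t\le d$.

On any $d+1$ distinct rows we can choose values one after another so as to form a chain. No column takes these values, which bounds the VC dimension. ■

For each $p\in\{0,1\}^m$, fix a chain $s(p)$ that is longest among the chains of length at most $d+1$ satisfied by $p$. Call $p$ *regular* if $|s(p)|\le d$. The second assertion of the next lemma is the no-clash property from the theory of teaching [18].

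**Lemma 12** *If $p$ is regular, then $h(s(p))=p$. If $p$ and $p'$ are regular, $p$ satisfies $s(p')$, and $p'$ satisfies $s(p)$, then $p=p'$.*

**Proof** If $h(s(p))$ differed from $p$ in row $i$, we could append $(i,p_i)$ to $s(p)$. This proves the first assertion.

For the second, suppose $p_i\ne p'_i$. As $h(s(p'))=p'$, appending $(i,p_i)$ to $s(p')$ gives a chain, and $p$ satisfies it. Thus $|s(p)|>|s(p')|$. The reverse inequality holds by symmetry, a contradiction. ■

### 4.2 A random family of cells

The next lemma is the only place where both witnesses are needed. Like the arguments of [7, 8], it makes progress by shortening the vectors of a factorization. We do this by a change of basis, which preserves every zero exactly.

**Lemma 13** *There is a random finite family of* cells *$Z_\tau\subset[n]$, together with a random set of indices $\mathcal T_R$ for every set $R$ of at most $d$ rows, with the following properties.*

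1. *Every column always lies in at most $N$ cells.*
2. *Always $|\mathcal T_R|\le N$, and for $\tau\in\mathcal T_R$ every row in $R$ is constant on $Z_\tau$.*
3. *For every $R$ and every column $j$, with probability at least $1/2$ there is a $\tau\in\mathcal T_R$ with $j\in Z_\tau$.*

**Proof** Factor the two optimal witnesses as $A_{ij}=\langle x_i,y_j\rangle$ and $B_{ij}=\langle x'_i,y'_j\rangle$, as in Definition 3. Put

$$a_{(i,1)}=(x_i,0),\qquad a_{(i,0)}=(0,x'_i),\qquad v_j=(y_j,y'_j).$$

Then $\|a_\ell\|\le1$ and $\|v_j\|^2\le\Gamma$. The inner product $\langle a_\ell,v_j\rangle$ is at least 1 if $j$ satisfies $\ell$, and is zero otherwise. For an invertible matrix $M$, the vectors $Ma_\ell$ and $M^{-T}v_j$ have the same inner product.

We grow a random tree of depth $D$. Each node carries a chain $s$ and an invertible matrix $M$. The root carries the empty chain and the identity. Every node of depth less than $D$ is expanded as in Figure 1, with fresh randomness.

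---

1. The *candidates* are the literals $\ell$ that are violated by $h(s)$ and have $\|Ma_\ell\|^2\le2$. Order them by row.
2. Apply Gram–Schmidt to their vectors $Ma_\ell$ in this order. Let $e_\ell$ be the resulting unit vector, or $0$ if $Ma_\ell$ is in the span of the earlier vectors.
3. Give each candidate an independent uniform color in $[q]$. Let $\Pi_\kappa$ be the orthogonal projection onto the span of the $e_\ell$ of color $\kappa$.
4. Create a *literal child* $((s,\ell),M)$ for each candidate $\ell$, and a *color child* $(s,(I+\Pi_\kappa)M)$ for each color $\kappa$.

Figure 1: Expanding a node $(s,M)$

---

*The cells.* The *pivot* of column $j$ at a node is the first candidate that $j$ satisfies, if there is one. Every column *reaches* the root. If $j$ reaches a node and has pivot $\ell$ there, then it reaches two of the children: the literal child of $\ell$, and the color child for the color of $\ell$. Let $Z_\tau$ be the set of columns that reach the node $\tau$ and have no pivot there.

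We check that a column $j$ reaches only nodes of depth less than $D$. It satisfies the chain of every node it reaches. So by Lemma 11 the path to such a node has at most $d$ literal steps.

Consider a color step with pivot $\ell$ of color $\kappa$, and let $v=M^{-T}v_j$. Write $Ma_\ell=\theta e_\ell+u$, where $u$ is in the span of the vectors of the earlier candidates and $\theta^2\le2$. Column $j$ satisfies none of those candidates, so $\langle u,v\rangle=0$. Therefore $\theta\langle e_\ell,v\rangle\ge1$, and $\langle e_\ell,v\rangle^2\ge1/2$. At the child, $v$ becomes $(I+\Pi_\kappa)^{-1}v=(I-\Pi_\kappa/2)v$, whose squared length is

$$\|v\|^2-\tfrac34\|\Pi_\kappa v\|^2\le\|v\|^2-\tfrac38 .$$

Literal steps leave $v$ unchanged. The path thus has at most $8\Gamma/3$ color steps, and its length is less than $D$. The nodes reached by $j$ form a binary tree, so there are at most $2^D\le N$ of them. This proves property 1.

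*The sets $\mathcal T_R$.* Fix $R$ with $|R|\le d$. For a node $(s,M)$ and a candidate $\ell$ at that node, define

$$\phi=\sum_{\lambda\in R\times\{0,1\}}\left(\|Ma_\lambda\|^2-\|a_\lambda\|^2\right),\qquad w(\ell)=\sum_{\lambda\in R\times\{0,1\}}\langle Ma_\lambda,e_\ell\rangle^2 .$$

For every vector $u$ we have

$$\|(I+\Pi_\kappa)u\|^2=\|u\|^2+3\|\Pi_\kappa u\|^2, \tag{1}$$

so each summand of $\phi$ is nonnegative. Call the node *safe* if $\phi\le1$, and call $\ell$ *heavy* if $w(\ell)\ge3d/q$. At a safe node, Bessel's inequality gives

$$\sum_\ell w(\ell)\le2d+1\le3d. \tag{2}$$

In particular a safe node has at most $q$ heavy candidates.

Let $\mathcal T_R$ consist of the nodes $\tau$ whose path from the root, including $\tau$, has only safe nodes and takes literal steps only for heavy candidates. This is a tree with at most $2q$ children per node, so $|\mathcal T_R|\le N$.

Suppose $\tau=(s,M)$ is in $\mathcal T_R$ and $Z_\tau$ is nonempty. For $i\in R$, safety implies that the literal $(i,1-h(s)_i)$ is a candidate. No column of $Z_\tau$ satisfies it, so row $i$ equals $h(s)_i$ throughout $Z_\tau$. This proves property 2.

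*The probability of being covered.* Fix also a column $j$, and walk down from the root. Stop if the current node is unsafe or if $j$ has no pivot there. Otherwise let $\ell$ be the pivot. Move to its literal child if $\ell$ is heavy, and to the child for its color if not. Column $j$ reaches every node of this walk, so the walk has fewer than $D$ steps.

A literal step does not change $\phi$. By (1), a color step increases $\phi$ by three times the total weight of the candidates that share the pivot's color. The pivot and the weights at a node are determined before its colors are drawn. By (2), the conditional expectation of the increase is therefore at most

$$3\left(w(\ell)+\frac1q\sum_{\ell'\ne\ell}w(\ell')\right)\le\frac{18d}{q}=\frac1{2D}.$$

Since $\phi=0$ at the root, its expectation at the end of the walk is at most $1/2$. By Markov's inequality the last node $\tau$ is safe with probability at least $1/2$. In that case $\tau\in\mathcal T_R$, and the walk stopped because $j$ had no pivot. So $j\in Z_\tau$, which proves property 3. ■

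### 4.3 Removing the randomness

A union bound over the entries would introduce a dependence on $m$ and $n$. We avoid it by letting each cell name at most one vector $p$, and keeping for each column only the vectors that are named often.

**Lemma 14** *There is an integer $k=\Gamma^{O(\Gamma)}$ and, for every $p\in\{0,1\}^m$, a set $W_p$ of at most $k$ literals, such that:*

1. *$p$ satisfies $W_p$, and $W_p$ contains the literals of $s(p)$.*
2. *Every column lies in $[W_p]$ for at most $4N$ vectors $p$.*

**Proof** Say that a nonempty set $Z$ of columns *names* a regular vector $p$ if two conditions hold:

- $Z\subset[s(p)]$;
- $p$ satisfies every literal that all the columns of $Z$ satisfy.

If $Z$ names both $p$ and $p'$, then each satisfies the chain of the other, so $p=p'$ by Lemma 12.

Take the random cells of Lemma 13. Let $\mathcal P_j$ be the set of regular $p$ for which, with probability at least $1/4$, some cell containing $j$ names $p$. In every outcome the cells containing $j$ name at most $N$ vectors. Hence $|\mathcal P_j|\le4N$. It suffices to choose $W_p$ so that $j\in[W_p]$ implies $p\in\mathcal P_j$.

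If $p$ is not regular, let $W_p$ consist of the literals of $s(p)$. Then $[W_p]$ is empty by Lemma 11.

Now let $p$ be regular, and let $R$ be the set of rows appearing in $s(p)$. The columns we must exclude are

$$F=\{j\in[s(p)]:p\notin\mathcal P_j\}.$$

If $F$ is empty, the literals of $s(p)$ again suffice, so assume it is not.

Consider each $\tau\in\mathcal T_R$ for which $Z_\tau$ is a nonempty subset of $[s(p)]$ that does not name $p$. By the definition of naming, there is a row in which every column of $Z_\tau$ differs from $p$. Choose one such row for each such $\tau$, and let $G$ be the random set of chosen rows. Then $|G|\le N$.

For $j\in F$ let $\Delta_j=\{i:S_{ij}\ne p_i\}$. With probability at least $1/2-1/4$, column $j$ lies in some $Z_\tau$ with $\tau\in\mathcal T_R$, and no cell containing $j$ names $p$. The rows of $R$ are constant on this cell and $j\in[s(p)]$, so $Z_\tau\subset[s(p)]$. A row was therefore chosen for $\tau$, and it lies in $\Delta_j$. It follows that the distribution $\nu(i)=\Pr[i\in G]/\mathbb E|G|$ satisfies

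$$\nu(\Delta_j)=\frac{\mathbb E|G\cap\Delta_j|}{\mathbb E|G|}\ge\frac1{4N}\qquad\text{for all }j\in F .$$

Complementing some rows does not change the VC dimension of the columns, so the sets $\Delta_j$ have VC dimension at most $d$. By Theorem 6, a set of $O(dN\log(dN))$ rows meets all of them. Let $W_p$ consist of the literals $(i,p_i)$ for these rows, together with the literals of $s(p)$. Then $[W_p]\subset[s(p)]\setminus F$, as required. ■

### 4.4 The decomposition

It remains to express the rows of $S$ through the sets $[W_p]$. We replace a set by a canonical one and treat the difference by induction on a rank. This idea is borrowed from the study of weakly normal sets in model theory [19].

**Proof of Theorem 10** For a set $U$ of literals, let $\chi(U)\in\{0,1\}^n$ be the indicator of $[U]$. Define the *level* of $U$ as the largest $t\le d+1$ such that some chain of length $t$ uses only literals of $U$. If the level is $d+1$, then $\chi(U)=0$ by Lemma 11.

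Suppose that $U=\{u_1,u_2,\dots\}$ has level $t\le d$. Let $s$ be a chain of length $t$ in $U$, and put $p=h(s)$. Then $p$ satisfies $U$, since a violated literal would extend $s$. In particular $p$ satisfies $s$, and so $|s(p)|\ge t$.

Write $W_p=\{w_1,w_2,\dots\}$. Partition the columns of $[U]\setminus[W_p]$, and those of $[W_p]\setminus[U]$, according to the first literal they violate. This gives

$$
\begin{aligned}
\chi(U)=\chi(W_p)&+\sum_{a}\chi\big(U\cup\{w_1,\dots,w_{a-1},\neg w_a\}\big)\\
&-\sum_{b}\chi\big(W_p\cup\{u_1,\dots,u_{b-1},\neg u_b\}\big).
\end{aligned}\tag{3}
$$

The two sums contain at most $|U|+k$ sets in total, each with at most $|U|+k$ literals. Each of these sets has level at least $t+1$:

- A set in the first sum contains the chain $(s,\neg w_a)$, because $h(s)=p$ satisfies $w_a$.
- If $p$ is regular, a set in the second sum contains the chain $(s(p),\neg u_b)$, because $h(s(p))=p$ satisfies $u_b$.
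- If $p$ is not regular, a set in the second sum contains the chain $s(p)$, which has length $d+1$.

Row $i$ of $S$ is $\chi(\{(i,1)\})$. Apply (3) to it, then to all the sets in the two sums, and so on, discarding sets of level $d+1$. After $r$ rounds, every set still to be expanded has level at least $r$ and size at most $1+rk$. The process therefore ends within $d+1$ rounds, and each application of (3) creates at most $K=1+(d+1)k$ new sets. We obtain

$$S_{ij}=\sum_a\epsilon(i,a)\,\chi\big(W_{p(i,a)}\big)_j,\qquad\epsilon(i,a)\in\{-1,1\},$$

with at most $1+K+\dots+K^d\le2K^d$ terms for each row.

For each column $j$, list the distinct vectors $p$ with $j\in[W_p]$ as $p'(j,1),p'(j,2),\dots$. By Lemma 14 there are at most $4N$ of them. For indices $a,b$ and a sign $\epsilon$, let $B^{a,b,\epsilon}$ have a 1 in position $(i,j)$ exactly when $p(i,a)$ and $p'(j,b)$ are both defined, they are equal, and $\epsilon(i,a)=\epsilon$. These matrices are blocky, and

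$$S=\sum_{a,b,\epsilon}\epsilon\, B^{a,b,\epsilon}.$$

Thus $\mathrm{bl}(S)\le16NK^d=\Gamma^{O(d\Gamma)}$. The theorem follows because $\Gamma\le(\alpha+\beta)^2$ and $d\Gamma\le18\alpha^2\beta^2$. ■

## 5 Analyzing the bound

We now ask how far Theorems 7 and 10 could be improved. Let $H$ be the adjacency matrix of the hypercube $\{0,1\}^t$. It is a standard example separating exact from approximate norms (see [10]), and it shows that the direction in Theorem 7 cannot be prescribed.

**Proposition 15** *We have $\sqrt{t/3}\le2^{-t}\|H\|_{tr}\le\gamma_2(H)\le\sqrt t$, while $\Lambda(H)\ge1/36$.*

**Proof** Each column of $H$ has $t$ ones, so $\gamma_2(H)\le\sqrt t$. A uniformly chosen eigenvalue $\xi$ of $H$ is distributed as a sum of $t$ independent signs. By Hölder's inequality,

$$2^{-t}\|H\|_{tr}=\mathbb E|\xi|\ge\frac{(\mathbb E\xi^2)^{3/2}}{(\mathbb E\xi^4)^{1/2}}\ge\sqrt{t/3}.$$

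The matrix $C_{xy}=2^{-\mathrm{dist}(x,y)}$ is a tensor power of the Gram matrix of two unit vectors, so $\gamma_2(C)\le1$. The matrix $E=4C-2J$ has norm at most 6. It vanishes on $H$, and all its other entries have absolute value at least 1. Hence $E\circ E$ is a witness for $\bar H$ of norm at most 36. ■

This failure is not particular to Alg1. The targets $\pm E/6$ agree on $H$, so every algorithm that observes $H$ has worst-case error at least $1/36$ under every distribution on $\bar H$. The matrix $J-2E\circ E$ also shows that $H$ has bounded margin complexity. So the margin criterion of [1] gives no vanishing bound for this split in either direction, whereas Theorem 7 shows that $\bar H$ predicts $H$.

Tensor powers of the same example rule out a polynomial rate.

**Proposition 16** *For every integer $r\ge1$ there is a set $S$ with $\gamma_2(S)\ge2^{r^2}-1$ and $\Lambda(S),\Lambda(\bar S)\ge36^{-r}$.*

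**Proof** Take $t=12\cdot4^r$, and define $S$ by $\bar S=\bar H^{\otimes r}$. The trace norm is multiplicative under tensor products, so

$$\gamma_2(S)+1\ge\gamma_2(\bar S)\ge\left(2^{-t}\|\bar H\|_{tr}\right)^r\ge\left(\sqrt{t/3}-1\right)^r\ge2^{r^2}.$$

The matrix $(E\circ E)^{\otimes r}$ is a witness for $\bar S$ of norm at most $36^r$. The sum of the $r$ tensor products with $H$ in one position and $J$ in the others is a witness for $S$. Its norm is at most $r\sqrt t\le36^r$. ■

Consider the largest possible value of $\log\gamma_2(S)$ when both one-sided norms are at most $L$. Theorem 10 shows that it is finite, and at most $O(L^4\log L)$. Proposition 16 shows that it is $\Omega(\log^2L)$. We have not determined its order of growth.

## References

[1] T. Lee and A. Shraibman. Matrix completion from any given set of observations. *NIPS*, 2013.

[2] N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. *COLT*, 2005.

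[3] E. Heiman, G. Schechtman and A. Shraibman. Deterministic algorithms for matrix completion. *Random Structures & Algorithms*, 2014.

[4] S. Foucart, D. Needell, R. Pathak, Y. Plan and M. Wootters. Weighted matrix completion from non-random, non-uniform sampling patterns. arXiv:1910.13986.

[5] S. Chatterjee. A deterministic theory of low rank matrix completion. arXiv:1910.01079.

[6] L. Hambardzumyan, H. Hatami and P. Hatami. Dimension-free bounds and structural results in communication complexity. *Israel Journal of Mathematics*, 2023.

[7] I. Balla, L. Hambardzumyan and I. Tomon. Factorization norms and an inverse theorem for MaxCut. arXiv:2506.23989.

[8] M. K. Goh and H. Hatami. Block complexity and idempotent Schur multipliers. *International Mathematics Research Notices*.

[9] C. Beke, M. K. Goh, H. Hatami, S. Jaffe and D. Naylor. A characterization of idempotent Schur multipliers. arXiv:2607.14316.

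[10] T.-M. Cheung, H. Hatami, R. Zhao and I. Zilberstein. Boolean functions with small approximate spectral norm. arXiv:2409.10634.

[11] A. Aho, J. Ullman and M. Yannakakis. On notions of information transfer in VLSI circuits. *STOC*, 1983.

[12] T. Pitassi, M. Shirley and A. Shraibman. The strength of equality oracles in communication. *ITCS*, 2023.

[13] T. Lee, A. Shraibman and R. Špalek. A direct product theorem for discrepancy. *CCC*, 2008.

[14] D. Haussler and E. Welzl. $\epsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.

[15] G. Pisier. *Similarity Problems and Completely Bounded Maps*, 2nd edition. Springer, 2001.

[16] A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[17] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 1988.

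[18] D. Kirkpatrick, H. U. Simon and S. Zilles. Optimal collusion-free teaching. *ALT*, 2019.

[19] E. Hrushovski and A. Pillay. Weakly normal groups. *Logic Colloquium '85*, 1987.
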